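\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\bf When Are Average Marginal Effects Root-$n$ Estimable in Nonparametric Instrumental Regressions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the first stages under which the average marginal effect in a nonparametric instrumental regression can be estimated at the parametric rate. With a scalar, just-identifying instrument, this is possible for all smooth instrument densities in some total variation neighborhood if and only if the treatment is a monotone function of the instrument plus an independent error. More generally, the only linear functionals with this property are averages of the level and slope of the reduced form. In every non-additive exponential family, root-$n$ estimation fails for a generic instrument density. For additive first stages, we give a closed-form estimator with one regularization parameter. It is asymptotically normal, and a bootstrap test based on it is valid, when the regressions are smooth and the instrument has finite Fisher information. No source condition is needed.
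\end{abstract}

\section{Introduction}

Let an outcome $Y$ be generated by the partially linear instrumental variables (IV) model
\begin{equation}\label{eq:model}
Y=h_0(Z)+X^T\beta_0+\varepsilon,\qquad \E\{\varepsilon|W,X\}=0,
\end{equation}
with a scalar endogenous treatment $Z$, a continuous scalar instrument $W$, and exogenous covariates $X$. The function $h_0$ is unknown. Its most common summary is the average marginal effect (AME)
\[
\theta_0:=\E\{h_0'(Z)\}.
\]
Recovering $h_0$ is an ill-posed problem, and the AME is attractive because one hopes to estimate it at rate $\sqrt n$ nonetheless. Girard and Lapenta (2026) obtain this rate with a Reproducing Kernel Hilbert Space (RKHS) estimator, assuming that a certain function lies in the range of a certain operator. Some condition of this kind is necessary (Severini and Tripathi, 2012), but it is not clear what it asks of the economic model. For an exogenous treatment, the condition is simply that $Z$ has finite Fisher information, which holds for every smooth density with compact support. We ask for which first stages an equally simple statement survives endogeneity.

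Our starting point is a feature that Girard and Lapenta (2026) emphasize: the AME is an \emph{unknown} functional of $h_0$. When the distribution of the instrument changes, both the information in the data and the target change. We show that this joint movement is very restrictive, and we draw two conclusions.

The first is a characterization. Consider a smooth first stage with a relevant, just-identifying instrument. If the AME is root-$n$ estimable for all smooth instrument densities close to a single given one, then
\begin{equation}\label{eq:additive}
Z=\pi(W)+V,\qquad V\text{ independent of }W,
\end{equation}
with $\pi$ strictly monotone. Conversely, under \eqref{eq:additive}, finite Fisher information of $W$ suffices, however ill-posed the problem is. The dividing line is thus the additivity of the first stage rather than the strength of the instrument or the degree of ill-posedness. Model \eqref{eq:model} is often preferred to the control function model of Newey, Powell and Vella (1999) because it leaves the first stage unrestricted. For root-$n$ inference on the AME that is stable in the distribution of the instrument, this advantage disappears. The characterization extends to general linear functionals: the stably estimable ones can all be read off the reduced form, without solving an inverse problem.

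The second conclusion is constructive. Under \eqref{eq:additive}, or its version with covariates, the AME is an average of local Wald ratios. We estimate it from one RKHS smoother with a penalty of order $1/n$, and prove asymptotic normality and bootstrap validity. The density of the bounded instrument only needs to have finite Fisher information. It may vanish anywhere, and the procedure uses no trimming, density estimation or sample splitting.

\paragraph{Related literature.}
The range condition for a fixed design is due to Severini and Tripathi (2012); see also Ai and Chen (2012) and Chen, Pouzo and Powell (2019). It is assumed, often in a stronger form, by Ai and Chen (2007), Santos (2011), Bennett et al.\ (2023) and Girard and Lapenta (2026). Graham and Rotnitzky (2026) study locally uniform inference when it holds. Breunig and Johannes (2016) derive rates for known functionals with a representer of given smoothness. To our knowledge, the first stages that deliver the range condition have not been characterized before. Khan and Tamer (2010) show in other models that regions of low density can destroy root-$n$ estimability. Our proof adapts the theorem of Peetre (1960) that local operators are differential operators.

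It is known that an additive first stage is \emph{sufficient} for derivative ratios to identify average marginal effects. Schennach, White and Chalak (2012) prove this and study kernel estimators. A recent preprint (arXiv:2612.25527) estimates such averages by debiased machine learning, under rate conditions on the learners. Our characterization gives a converse within model \eqref{eq:model}, where $h_0$ is typically identified without additivity. The idea that a penalty of order $1/n$ can handle a merely square-integrable representer comes from work on linear functionals of exogenous regressions by Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021). The additional step here is a bound on the quadratic remainder of the ratio.

\paragraph{Organization of the paper.}
Section \ref{sec:bound} defines the variance bound and discusses bounded treatments. Section \ref{sec:char} contains the characterization. Sections \ref{sec:est} and \ref{sec:boot} present the estimator and the bootstrap test, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

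\section{The variance bound}\label{sec:bound}

\subsection{Setup}

Let $S:=(W,X)$, with $\E\|X\|^2<\infty$. The data are $n$ i.i.d.\ copies of $(Y,Z,S)$, and $\E_n$ denotes the sample mean. The \emph{first stage} is the family of conditional laws of $Z$ given $S=s$. A \emph{design} is a first stage together with a law of $S$. Let $\cH$ be the space of smooth functions on $\R$ that are bounded together with each derivative, and put
\[
Th(s):=\E\{h(Z)|S=s\},\qquad h\in\cH.
\]
We study functionals $\theta(h):=\E\{Mh(S)\}$, where the linear map $M$ may depend on the first stage but not on the law of $S$. The AME has $Mh=T(h')$. A weighted average derivative $\E\{b(Z)h'(Z)\}$ has $Mh=T(bh')$. For a known functional, $Mh$ is constant in $s$. Define
\begin{equation}\label{eq:Omega}
\Omega:=\sup_{h\in\cH,\,\beta}\Big[2\theta(h)-\E\{(Th(S)+X^T\beta)^2\}\Big]\in[0,\infty].
\end{equation}
When finite, $\Omega$ is the least constant such that $\theta(h)^2\le\Omega\,\E\{(Th(S)+X^T\beta)^2\}$ for all $(h,\beta)$. We call the functional \emph{regular} at the design if $\Omega<\infty$.

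To state lower bounds, let $P_{h,\beta}$ be the law with the given design under which $Y-Th(S)-X^T\beta$ is standard normal and independent of $(Z,S)$. It satisfies \eqref{eq:model} with $(h_0,\beta_0)=(h,\beta)$. This construction follows Chen and Reiss (2011). The next result is a version of the criterion of Severini and Tripathi (2012), included for completeness.

\begin{proposition}\label{prop:ST}
\begin{enumerate}
\item $\Omega<\infty$ if and only if some square-integrable $q$ satisfies
\begin{equation}\label{eq:dual}
\E\{q(S)[h(Z)+X^T\beta]\}=\theta(h)\quad\text{for all }(h,\beta).
\end{equation}
In this case, $\Omega$ is the minimum of $\E q(S)^2$ over such $q$.
\item If $\Omega=\infty$, then for every $K>0$ there is a pair $(h,\beta)$ with the following property. For every $n$, every estimator of the functional errs by at least $K/\sqrt n$, with probability at least $1/4$, under $P_{0,0}$ or under $P_{h/\sqrt n,\beta/\sqrt n}$.
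\end{enumerate}
\end{proposition}

In the regular case, a researcher who knows the design can use $\E_n\{q(S)Y\}$, which is root-$n$ consistent when $\E\{Y^2|S\}$ is bounded. In the irregular case, even this researcher cannot attain the root-$n$ rate uniformly over a ball of structural functions, whatever smoothness norm on $\cH$ defines the ball.

\subsection{Bounded treatments}

The AME is irregular in the designs that the literature most often assumes.

\begin{proposition}\label{prop:bounded}
Consider the AME, and suppose that $Z>0$.
\begin{enumerate}
\item No $q$ with $\E\{q(S)|Z\}$ bounded satisfies $\E\{q(S)h(Z)\}=\theta(h)$ on $\cH$. In particular, $\Omega=\infty$ if the law of $(Z,S)$ has a bounded density with respect to the product of its marginals.
\item Suppose that, given $S=s$, $Z$ has density $z^\kappa g(z,s)$ on $(0,z_0]$. Here $\kappa\ge0$, $\E g(0,S)>0$, and $\E\|g(\cdot,S)\|^2_{C^k[0,z_0]}<\infty$ for an integer $k\ge0$. Then, for each integer $m\ge1$, there is $c>0$ such that, for large $n$,
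\[
\inf_{\widetilde\theta}\ \sup_{h\in\cH,\ \|h\|_{C^m}\le1}P_{h,0}\Big(|\widetilde\theta-\theta(h)|\ge c\,n^{-\frac{m+\kappa}{2(m+\kappa+k+1)}}\Big)\ge\frac14 .
\]
\end{enumerate}
\end{proposition}

If the condition in (ii) holds for every $k$, no polynomial rate is attainable. This is the case for every smooth positive joint density on a closed box. Letting the density vanish at the boundary like a power of $z$ does not help.

Part (i) bears on the source condition of Girard and Lapenta (2026). Their Assumption 3.5 yields $v\in L^2_\mu$, with $\mu$ a probability measure, such that
\[
\int hf_Z'=\E\big\{h(Z)\,\langle\exp(\bm iS^T\cdot),v\rangle_\mu\big\}
\]
for all $h$ in their RKHS. The inner product is bounded by $\|v\|_\mu$. Suppose that $Z$ is supported on a compact interval and that the RKHS is dense in the continuous functions, as in both of their examples. The identity then extends to $\cH$. If $f_Z$ vanishes at the endpoints (their Assumption D.2), its left side is $-\theta(h)$, which contradicts (i) after a translation of $Z$. In that case the two assumptions cannot hold together. This makes it all the more useful to know which designs are regular.

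\section{Characterization of the first stage}\label{sec:char}

\subsection{The main result}

Until Section \ref{sec:cov} there are no covariates, and $W$ has a density $p$ on $[0,1]$. We fix the first stage and write $\Omega(p)$ for the bound \eqref{eq:Omega}. We extend $p$ by zero and call it \emph{smooth} if $p\in C^\infty(\R)$. Its Fisher information is $I(p):=\int_{p>0}(p')^2/p$ if $p$ is absolutely continuous on $\R$, and $I(p):=\infty$ otherwise. Taylor's formula and $p\ge0$ give $(p')^2\le2\|p''\|_\infty p$, so every smooth density has $I(p)<\infty$.

\begin{assumption}\label{as:smooth}
(i) $Th\in C^2[0,1]$ and $Mh\in C^1[0,1]$ for all $h\in\cH$; (ii) for each $w\in[0,1]$ there is $h\in\cH$ with $(Th)'(w)\ne0$.
\end{assumption}

Part (ii) says that the instrument moves the distribution of the treatment at every point.

\begin{assumption}\label{as:just}
If $a\in L^2[0,1]$ and $\int_0^1a\,Th=0$ for all $h\in\cH$, then $a=0$.
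\end{assumption}

This is completeness of $W$ for $Z$, the nonparametric counterpart of having no overidentifying restrictions. We do not assume that $h_0$ is identified. Assumption \ref{as:just} holds for the exponential families of Section \ref{sec:positive}. It also holds under \eqref{eq:additive} for every law of $V$: taking $h(z)=e^{\bm i\zeta z}$ shows that the entire function $\int a(w)e^{\bm i\zeta\pi(w)}dw$ vanishes for small real $\zeta$, so that $a=0$. The assumption is preserved by one-to-one transformations of $Z$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:smooth} and \ref{as:just} hold. The following statements are equivalent.
\begin{enumerate}
\item There are a density $p_*$ on $[0,1]$ and $\eta>0$ such that $\Omega(p)<\infty$ for every smooth density $p$ that satisfies $\|p-p_*\|_{L^1}<\eta$ and has at most one zero in $(0,1)$.
\item For every $K$, $\Omega$ is bounded on the smooth densities that are positive on $(0,1)$ and satisfy $I(p)\le K$.
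\item There is $C<\infty$ such that $\Omega(p)\le C\{1+I(p)\}$ for every density $p$ on $[0,1]$.
\item There are $a_0,a_1\in C^1[0,1]$ such that $Mh=a_0\,Th+a_1\,(Th)'$ for all $h\in\cH$.
\end{enumerate}
For the AME, they are also equivalent to:
\begin{enumerate}[start=5]
\item There is $\pi\in C^2[0,1]$, with $\pi'$ nowhere zero, such that the law of $Z-\pi(w)$ given $W=w$ does not depend on $w$.
\end{enumerate}
\end{theorem}

We call a functional satisfying (i) \emph{stably regular}. This requirement is qualitative, since it imposes no uniform bound on $\Omega$. It is also local, since $\eta$ can be arbitrarily small. All densities in (i) have the same null sets, so the identified set for $h_0$ is the same under all of them. If the first stage is not additive, then every instrument distribution is arbitrarily close to a smooth one, with full support, at which no root-$n$ estimator of the AME exists.

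With $r:=\E\{Y|W=\cdot\}$ the reduced form, statement (iv) says that
\[
\theta(h_0)=\E\{a_0(W)r(W)+a_1(W)r'(W)\}.
\]
The proof starts from the observation that, if $q$ solves \eqref{eq:dual}, then $qp$ depends linearly on $p$. A Baire category argument shows that this linear map is local, and hence a differential operator. Square integrability of $q$ near a zero of $p$ limits its order to one. For the AME, (iv) is a transport equation whose solutions are the additive first stages.

\begin{corollary}\label{cor}
Let Assumption \ref{as:just} hold, let the weights below be continuous, and let the functionals below satisfy Assumption \ref{as:smooth}.
\begin{enumerate}
\item If the average derivatives with weights $b_1>0$ and $b_2$ are both stably regular, then $b_2(Z)/b_1(Z)$ is a function of $W$.
\item Let $b\ge0$ vanish on an open interval $B$, with $\Pr(b(Z)>0|W=w)>0$ for all $w$. If the average derivative with weight $b$ is stably regular, then $\Pr(Z\le z|W=w)$ does not depend on $w$ for $z\in B$.
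\item No nonzero known functional is stably regular.
\end{enumerate}
\end{corollary}

By (i), the average effects of a unit change and of a percentage change in the treatment, $\E\{h_0'(Z)\}$ and $\E\{Zh_0'(Z)\}$, are both stably regular only if $Z$ is a function of $W$. By (ii), trimming the treatment rules out stable regularity as soon as the instrument acts on the trimmed region.

The next two examples show that the hypotheses of Theorem \ref{th:main} cannot be removed.

\medskip
\noindent\textbf{Example 1 (The zero in (i) is needed).} Let $Z=W^*+V$ with $V$ independent of $(W,W^*)$. With probability $1/2$, $W^*=W$. Otherwise, $W^*$ is an independent draw from a density $\ell\in C_c^\infty(0,1)$. With $T_0h(w):=\E h(w+V)$, we have $2Th=T_0h+\int\ell\,T_0h$. Both assumptions are inherited from $T_0$, because $a+\ell\int a=0$ implies $a=0$. Integration by parts shows that \eqref{eq:dual} amounts to $qp=-(p+\ell)'$. Hence the AME is regular at every smooth density that is positive on $(0,1)$. It is irregular if a smooth $p$ has a zero at which $\ell'\ne0$. \hfill$\blacksquare$

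\medskip
\noindent\textbf{Example 2 (Assumption \ref{as:just} is needed).} Let $\phi$ be the Cauchy density, which satisfies $|\phi^{(k)}|\le(k+1)!\,\phi$. Put $u_k(w):=\cos(k^2(w+1))$ and
\[
f(z|w):=\sum_{k\ge0}\frac{u_k(w)\,\phi^{(k)}(z)}{4^k\,k!}.
\]
This is a density because $\sum_{k\ge1}(k+1)4^{-k}<1$. With $c_k:=\int h\phi^{(k)}/(4^kk!)$, we have $Th=\sum c_ku_k$ and $T(h')=-4\sum(k+1)c_{k+1}u_k$. The gaps between the frequencies tend to infinity. Ingham's inequality, in the form of Haraux (1989), thus gives $\sum c_k^2\le C_J\int_J(Th)^2$ on every interval $J$. If $I(p)<\infty$, then $p$ is bounded below on some $J$ and $\int u_kp=O(k^{-2})$, so $\Omega(p)<\infty$.

For $h(z)=e^{\bm i\zeta z}$, we get $c_k=e^{-|\zeta|}(-\bm i\zeta/4)^k/k!$. As $u_1'\ne0$ on $[0,1]$, Assumption \ref{as:smooth} holds. Matching the powers $\zeta$ and $\zeta^2$ in (iv) would give $u_2'=2u_1u_1'$, which is false. \hfill$\blacksquare$

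\subsection{Positive densities}\label{sec:positive}

Regularity usually fails in a stronger sense that involves no interior zeros. Call the functional \emph{fragile} on an open interval $J\subset(0,1)$ if there is $\rho\in C_c^\infty(J)$ with the following property. For every bounded $p\ge0$ vanishing outside $J$, at most one nonnegative function on the line $\{p+\epsilon\rho:\epsilon\in\R\}$ gives, after normalization, a regular design. In this case, a regular density that is continuous and positive on $J$ becomes irregular under an arbitrarily small smooth perturbation.

The leading examples of completeness (Newey and Powell, 2003) are the exponential families
\begin{equation}\label{eq:expfam}
f(z|w)=\nu(z)\exp\{t(z)w-\Lambda(w)\}.
\end{equation}
Here $z$ ranges over an open interval, $\nu>0$ and $t$ are continuously differentiable, $t'\ne0$, and $[0,1]$ is interior to the natural parameter space. Let $\cD_+$ be the cone of nonnegative functions in $C^\infty(\R)$ that vanish outside $[0,1]$, with the topology of uniform convergence of each derivative. It is a complete metric space. We extend $\Omega$ from densities to their nonnegative multiples by homogeneity.

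\begin{theorem}\label{th:generic}
\begin{enumerate}
\item Let Assumptions \ref{as:smooth} and \ref{as:just} hold, and suppose that the functional is fragile on no interval. Then, on each open interval $J$ with closure in $(0,1)$, there are $m$ and $c_0,\dots,c_m\in L^2(J)$ such that $Mh=\sum_{j\le m}(-1)^j(c_j\,Th)^{(j)}$ as distributions, for all $h\in\cH$.
\item In the family \eqref{eq:expfam}, the AME satisfies both assumptions. It is fragile on every interval unless $t'$ and $\nu'/\nu$ are polynomials in $t$.
\item If the family \eqref{eq:expfam} is not additive in the sense of Theorem \ref{th:main}(v), then the set where the AME is regular is meager in $\cD_+$.
\end{enumerate}
\end{theorem}

Part (ii) shows fragility for lognormal first stages, and for a Gaussian copula with a uniform treatment. The functions that are positive on $(0,1)$ form a residual subset of $\cD_+$. Part (iii) is therefore a zero--one law: in an exponential family, the AME is either regular at every smooth density, or irregular at a generic smooth positive one. The linear Gaussian first stage in the simulations of Girard and Lapenta (2026) is one of the additive cases.

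\subsection{Covariates}\label{sec:cov}

Theorem \ref{th:main} applies within each cell of a discrete covariate. With continuous covariates, Assumption \ref{as:just} is less plausible. The quantitative part of the theorem does not need it.

\begin{proposition}\label{prop:cov}
Let $S=(W,X)$ take values in $[0,1]^d$, and let $Th\in C^2([0,1]^d)$ for all $h\in\cH$. For the AME, the following statements are equivalent.
\begin{enumerate}
\item There is $C<\infty$ such that $\Omega(p)\le C\{1+\int\|\nabla p\|^2/p\}$ for all densities $p\in C_c^\infty((0,1)^d)$ of $S$.
\item There is $\pi$, with $\partial_w\pi\in C^1([0,1]^d)$ nowhere zero, such that the law of $Z-\pi(w,x)$ given $S=(w,x)$ does not depend on $w$.
\end{enumerate}
\end{proposition}

\section{The estimator}\label{sec:est}

\subsection{Estimation setup and computation}

We return to model \eqref{eq:model} and show that, in the additive case, the root-$n$ rate is attained without knowledge of the design. We write $\partial$ for the derivative in $w$, and put $r(S):=\E\{Y|S\}$, $\pi(S):=\E\{Z|S\}$, $U:=Y-r(S)$ and $V:=Z-\pi(S)$.

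\begin{assumption}\label{as:design}
(i) $S\in[0,1]^d$, and $W$ has a conditional density $p(\cdot|X)$ with $\E\{I(p(\cdot|X))\}<\infty$; (ii) $V$ is independent of $W$ given $X$; (iii) $h_0$ has a bounded continuous derivative; (iv) $\E\{U^2+V^2|S\}$ is bounded.
\end{assumption}

Apart from its bounded support, the law of $X$ is arbitrary. Let $H^m$ be the Sobolev space of order $m$ on $(0,1)^d$.

\begin{assumption}\label{as:rkhs}
(i) $\cK$ is an RKHS on $[0,1]^d$ with kernel $K$, continuously embedded in $H^{2d+3}$ and dense in the continuous functions; (ii) $r,\pi\in\cK$; (iii) $|\partial\pi(S)|\ge c>0$ almost surely.
\end{assumption}

Part (i) covers Gaussian kernels and sufficiently smooth Sobolev kernels. For the latter, part (ii) is ordinary smoothness of two observable regressions. Given $\lambda>0$, let
\begin{equation}\label{eq:ridge}
\widehat r:=\arg\min_{f\in\cK}\ \E_n\{(Y-f(S))^2\}+\lambda\|f\|_{\cK}^2,
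\end{equation}
and define $\widehat\pi$ in the same way, with $Z$ in place of $Y$ and the same $\lambda$. The estimator is
\[
\widehat\theta:=\E_n\Big\{\frac{\partial\widehat r(S)}{\partial\widehat\pi(S)}\Big\}=\frac1n\sum_{i=1}^n\frac{(\bm G\bm Y)_i}{(\bm G\bm Z)_i},\qquad \bm G:=\bm K'(\bm K+n\lambda\bm I_n)^{-1}.
\]
Here $\bm K$ and $\bm K'$ have entries $K(S_i,S_j)$ and $\partial K(\cdot,S_j)(S_i)$, and $\bm Y,\bm Z$ stack the observations. We set the estimator to zero if a denominator vanishes.

\subsection{Asymptotic analysis}

Let $\varsigma:=\partial p/p$ be the conditional score of the instrument. For a differentiable function $b$ of $S$, put $q_b:=-\partial b-\varsigma b$. Finally, let $a:=1/\partial\pi$ and $\tau:=\partial r/\partial\pi$.

\begin{theorem}\label{th:normal}
Let Assumptions \ref{as:design} and \ref{as:rkhs} hold, and let $\lambda=c_0/n$ for a constant $c_0>0$. Then $\theta_0=\E\tau(S)$ and
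\[
\sqrt n(\widehat\theta-\theta_0)=\sqrt n\,\E_n\psi+o_P(1)\leadsto\mathcal N(0,\E\psi^2),
\]
where $\psi:=\tau(S)-\theta_0+q_a(S)U-q_{a\tau}(S)V$.
\end{theorem}

The theorem requires neither completeness nor any condition on the decay of the characteristic function of $V$. The limit does not depend on $c_0$ or on the kernel. It is a statement for each fixed distribution, and we do not claim that $\E\psi^2$ is the efficiency bound of the additive model.

\section{Bootstrap test for $\theta_0$}\label{sec:boot}

The variance $\E\psi^2$ involves the score $\varsigma$. As in Girard and Lapenta (2026), random reweighting avoids estimating it.

\begin{assumption}\label{as:weights}
The weights $\xi_1,\dots,\xi_n$ are i.i.d., nonnegative, bounded and independent of the data, with mean and variance equal to one.
\end{assumption}

For instance, $\xi/4$ may follow a Beta$(1/2,3/2)$ law. Let $\widehat r_b$ and $\widehat\pi_b$ be computed as in \eqref{eq:ridge}, with the $i$th squared residual multiplied by $\xi_i$. Put
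\[
\widehat\theta_b:=\E_n\{\xi\,\partial\widehat r_b(S)/\partial\widehat\pi_b(S)\}/\E_n\xi,
\]
and let $\widehat c_{1-\alpha}$ be the $1-\alpha$ quantile of $\sqrt n|\widehat\theta_b-\widehat\theta|$ given the data.

\begin{proposition}\label{prop:boot}
Let the conditions of Theorem \ref{th:normal} and Assumption \ref{as:weights} hold, with $\E\psi^2>0$. Then $\Pr(\sqrt n|\widehat\theta-\vartheta|>\widehat c_{1-\alpha})$ tends to $\alpha$ if $\vartheta=\theta_0$, and to one otherwise.
\end{proposition}

\section{Conclusion}\label{sec:concl}

With a just-identifying scalar instrument, the range condition behind root-$n$ inference on the AME is stable in the distribution of the instrument exactly when the first stage is additive. Additivity is a restriction on observables, and it can be examined by testing the independence of the first-stage residuals and the instrument. When it holds, one regularization parameter suffices for inference. When it fails, particular designs can still be regular, but smoothness of the instrument density does not guarantee it. We leave open the qualitative characterization with several instruments, where Example 2 suggests that new regular cases arise.

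\section*{Appendix}

Appendix \ref{app:main} proves the results in the order in which they were stated. Appendix \ref{app:aux} contains three auxiliary lemmas. The constant $C$ may change from line to line.

\appendix

\section{Proofs of the main results}\label{app:main}

\noindent\textbf{Proof of Proposition \ref{prop:ST}.}
$(i)$ The bound $\Omega$ is finite exactly when $Th+X^T\beta\mapsto\theta(h)$ is a well-defined bounded linear functional on a subspace of $L^2(P_S)$. Its squared norm is then $\Omega$. The claim follows from the Riesz representation theorem and iterated expectations.

$(ii)$ Suppose that $n\E\{(Th+X^T\beta)^2\}\le1$. The Kullback--Leibler divergence between the laws of the sample under $P_{h,\beta}$ and $P_{0,0}$ is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Hence, for every estimator,
\begin{equation}\label{eq:twopoint}
P_{0,0}\big(|\widetilde\theta|\ge|\theta(h)|/2\big)+P_{h,\beta}\big(|\widetilde\theta-\theta(h)|\ge|\theta(h)|/2\big)\ge1/2 .
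\end{equation}
If $\Omega=\infty$, some pair has $\E\{(Th+X^T\beta)^2\}\le1$ and $\theta(h)\ge2K$. Apply \eqref{eq:twopoint} to this pair divided by $\sqrt n$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:bounded}.}
$(i)$ Suppose that $|\E\{q(S)|Z\}|\le C$, and take $h\in\cH$ equal to $e^{-kz}$ on $[0,\infty)$. Then $k\E e^{-kZ}\le C\E e^{-kZ}$ for every $k>0$, which is impossible. Under the bounded density condition, every integrable $q$ has $|\E\{q(S)|Z\}|\le C\E|q(S)|$.

$(ii)$ For $\chi\in C_c^\infty(-1,1)$, the integral $\int_0^1\chi'(u)u^\kappa du$ equals $-\chi(0)$ if $\kappa=0$, and $-\kappa\int_0^1\chi(u)u^{\kappa-1}du$ otherwise. As a functional of $\chi$, it is not a linear combination of the moments $\int_0^1\chi(u)u^{\kappa+j}du$, $0\le j<k$. So we can choose $\chi$ for which this integral is positive, these moments vanish, and $\|\chi\|_{C^m}\le1$.

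For small $\delta$, the function $h(z):=\delta^m\chi(z/\delta)$ has $\|h\|_{C^m}\le1$, and
\[
\theta(h)=\delta^{m+\kappa}\int_0^1\chi'(u)u^\kappa\E g(\delta u,S)\,du\ge c\,\delta^{m+\kappa}.
\]
Taylor's formula and the vanishing moments give $|Th(s)|\le C\delta^{m+\kappa+k+1}\|g(\cdot,s)\|_{C^k}$. Apply \eqref{eq:twopoint} with $\delta$ a small multiple of $n^{-1/(2(m+\kappa+k+1))}$. \hfill$\blacksquare$

\bigskip
We now introduce the notation for the proofs of Section \ref{sec:char}. For integrable $p\ge0$,
\[
\Omega(p)=\sup_{h\in\cH}\int_0^1\{2Mh-(Th)^2\}\,p .
\]
Thus $\Omega$ is lower semicontinuous in $L^1$. Let $\dom L$ be the set of bounded functions $\rho$ on $[0,1]$ for which some $L\rho\in L^2[0,1]$ satisfies
\begin{equation}\label{eq:L}
\int_0^1\rho\,Mh=\int_0^1L\rho\;Th\quad\text{for all }h\in\cH .
\end{equation}
By Assumption \ref{as:just}, $L\rho$ is unique, so $L$ is a linear operator on a linear space. If $p\ge0$ is bounded and $\Omega(p)<\infty$, Proposition \ref{prop:ST}(i) gives $Lp=qp\in L^2[0,1]$. Therefore
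\begin{equation}\label{eq:OmegaL}
p\in\dom L\quad\text{and}\quad\Omega(p)=\int_0^1(Lp)^2/p,
\end{equation}
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

We call $L$ \emph{local} if $C_c^\infty(0,1)\subset\dom L$ and, for $\rho\in C_c^\infty(0,1)$, $L\rho=0$ almost everywhere (a.e.) on each open set where $\rho$ vanishes. For $w_0\in[0,1]$, let $\cC(w_0)$ be the closed subcone of $\cD_+$ consisting of the functions that vanish at $w_0$ with all their derivatives. Note that $\cC(0)=\cD_+$. We fix a smooth density $p_+$ that is positive on $(0,1)$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:main}.}
$(iv)\Rightarrow(iii)$. If $I(p)<\infty$, then $p(0)=p(1)=0$, and $p'=0$ a.e.\ on $\{p=0\}$. Integration by parts shows that $q=a_0-a_1'-a_1p'/p$ solves \eqref{eq:dual}, and $\int q^2p\le C\{1+I(p)\}$.

$(iii)\Rightarrow(ii)$ is immediate.

$(ii)\Rightarrow(i)$. Let $p$ be any smooth density. By convexity of $I$, the positive densities $(1-\epsilon)p+\epsilon p_+$ have uniformly bounded Fisher information. Lower semicontinuity gives $\Omega(p)<\infty$.

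$(i)\Rightarrow(iv)$. Let $\mathcal O$ be the set of nonzero $p\in\cD_+$ with $\|p/\!\int p-p_*\|_{L^1}<\eta$. It is open in $\cD_+$. For each $w_0\in[0,1]$ it contains a function vanishing near $w_0$, because smooth densities of this kind are $L^1$-dense among all densities.

\emph{Step 1: $L$ is local.} Fix $w_0\in[0,1]$. The functions that are positive on $(0,1)\setminus\{w_0\}$ form a dense $G_\delta$ subset of $\cC(w_0)$. Indeed, positivity on a compact set is an open condition, and one can always add a small multiple of a fixed such function. By Baire's theorem, their intersection with the nonempty open set $\mathcal O\cap\cC(w_0)$ is nonmeager. By (i), $\Omega$ is finite on this intersection. Hence Lemma \ref{lem:baire} applies at every $w_0$.

Taking $w_0=0$ gives $\cD_+\subset\dom L$. Taking the other values of $w_0$ gives
\begin{equation}\label{eq:localplus}
\rho\in\cD_+\text{ and }\rho=0\text{ on an open set}\quad\Longrightarrow\quad L\rho=0\text{ a.e.\ on that set}.
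\end{equation}
Now write $\rho\in C_c^\infty(0,1)$ as $(\rho+\|\rho\|_\infty\chi)-\|\rho\|_\infty\chi$, where $\chi\in\cD_+$ equals one on the support of $\rho$. Both terms are in $\cD_+$. If $\rho$ vanishes near a point, $\chi$ can be chosen to vanish near it as well. So $L$ is local.

\emph{Step 2: $L$ has order one.} Let $J$ be an open interval with closure in $(0,1)$. By Lemma \ref{lem:peetre}, there are $m\ge2$ and $c_j\in L^2(J)$ such that
\begin{equation}\label{eq:diffop}
L\rho=\sum_{j=0}^mc_j\rho^{(j)}\quad\text{a.e.\ on }J
\end{equation}
for $\rho\in C_c^\infty(0,1)$. This extends to $\rho\in\cD_+$: take a cutoff $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $J$, and apply \eqref{eq:localplus} to $(1-\chi)\rho$.

Let $w_1\in J$ be a Lebesgue point of all the $c_j$, and let $R$ be a polynomial. Put $\rho(w):=(w-w_1)^2e^{R(w)}p_+(w)$, and choose $p_0\in\mathcal O$ vanishing near $w_1$. For small $\epsilon>0$, the function $p_0+\epsilon\rho$ lies in $\mathcal O$ and has exactly one zero in $(0,1)$. By (i), \eqref{eq:OmegaL} and \eqref{eq:localplus}, $(L\rho)^2/\rho$ is integrable near $w_1$. The Cauchy--Schwarz inequality gives
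\begin{equation}\label{eq:zero}
\frac1{2\delta}\int_{w_1-\delta}^{w_1+\delta}|L\rho|\le\frac C\delta\Big(\int_{w_1-\delta}^{w_1+\delta}\rho\Big)^{1/2}=O(\delta^{1/2}).
\end{equation}
Letting $\delta\to0$ and using $\rho(w_1)=\rho'(w_1)=0$, we find $\sum_{j\ge2}c_j(w_1)\rho^{(j)}(w_1)=0$. As $R$ varies, the vector $(\rho''(w_1),\dots,\rho^{(m)}(w_1))$ fills an open half-space. Hence $c_j=0$ a.e.\ for all $j\ge2$.

\emph{Step 3: the form of $M$.} By locality and \eqref{eq:L},
\[
\int\rho\,Mh=\int(c_0\rho+c_1\rho')\,Th
\]
for $\rho\in C_c^\infty(J)$, and by approximation for $\rho\in C_c^1(J)$. Let $a_0:=M1$. Applying the identity to the pair $(\rho\,Th,1)$ in place of $(\rho,h)$ gives
\[
\int\rho\,a_0Th=\int(c_0\rho+c_1\rho')\,Th+\int\rho\,c_1(Th)'.
\]
Subtracting, we obtain $Mh-a_0Th=-c_1(Th)'$ a.e.\ on $J$. Thus, for all $h,h_1\in\cH$,
\[
(Mh-a_0Th)\,(Th_1)'=(Mh_1-a_0Th_1)\,(Th)'
\]
a.e.\ on every $J$, and so everywhere on $[0,1]$ by continuity. Define $a_1:=(Mh_1-a_0Th_1)/(Th_1)'$ wherever the denominator is nonzero. The last display shows that this does not depend on $h_1$. By Assumption \ref{as:smooth}, it defines a $C^1$ function on all of $[0,1]$, and (iv) holds.

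$(iv)\Leftrightarrow(v)$ for the AME. Under (v), $(Th)'=\pi'\,T(h')$, which is (iv). Conversely, under (iv), $a_0=M1=0$. Taking $h=\arctan$, for which $T(h')>0$, shows that $a_1$ has no zero. Let $\pi(w):=\int_0^w1/a_1$ and $\Phi(\zeta,w):=\E\{e^{\bm i\zeta Z}|W=w\}$. Applying (iv) to sines and cosines gives $\partial_w\Phi=\bm i\zeta\pi'\Phi$. So the characteristic function $e^{-\bm i\zeta\pi(w)}\Phi(\zeta,w)$ does not depend on $w$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
For a stably regular weighted average derivative, $T(bh')=a_1(Th)'$. For the weight $b_1$ in (i) and the weight $b$ in (ii), the choice $h=\arctan$ shows that $a_1$ has no zero.

$(i)$ It follows that $T(b_2h')(w)=c(w)\,T(b_1h')(w)$ for some function $c$. Since $h'$ can be any element of $C_c^\infty(\R)$, we have $b_2(Z)=c(w)b_1(Z)$ almost surely given $W=w$.

$(ii)$ If $h'\in C_c^\infty(B)$, then $(Th)'=0$. So $\int h'(z)\Pr(Z\le z|W=w)\,dz$ does not depend on $w$, and the claim follows by right continuity in $z$.

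$(iii)$ Here $a_0Th+a_1(Th)'=\theta(h)$ is constant in $w$, and $a_0=\theta(1)$. If $a_1\ne0$ on an interval, the restrictions of all the $Th$ to it lie in a space of dimension two, contradicting Assumption \ref{as:just}. Hence $a_1=0$. Assumption \ref{as:smooth}(ii) then forces $a_0=0$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:generic}.}
Suppose that the functional is not fragile on $J$. Then each $\rho\in C_c^\infty(J)$ is a multiple of a difference of two bounded nonnegative functions that vanish outside $J$ and have finite $\Omega$. By \eqref{eq:OmegaL}, $\rho\in\dom L$ and $L\rho=0$ a.e.\ outside $J$.

$(i)$ Now this holds for every $J$. A function that vanishes near $w_0$ splits into two pieces, supported in intervals on either side of $w_0$ and away from it. So $L$ is local, and the claim follows from Lemma \ref{lem:peetre} and \eqref{eq:L}.

$(ii)$ The functions $Th$ are real analytic. Also $(Th)'(w)=\operatorname{Cov}\{h(Z),t(Z)|W=w\}$, which is nonzero for $h=\arctan$. For a compactly supported distribution $u$, put $\cL u(z):=\int u(w)e^{t(z)w}dw$. This is an entire function of $t(z)$, and the range of $t$ is an interval, so $\cL$ is injective. Both assumptions follow.

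Suppose that the AME is not fragile on some interval. An affine change of $w$ preserves \eqref{eq:expfam} and the polynomial property, so we may take this interval to be $(0,1)$. For $u\in C_c^\infty(0,1)$, let $\widetilde Lu:=e^{-\Lambda}L(e^{\Lambda}u)$, extended by zero. Using in \eqref{eq:L} the functions $h$ with compact support in the range of $Z$, and integrating by parts in $z$, we get
\begin{equation}\label{eq:laplace}
\cL(\widetilde Lu)=-(\nu'/\nu)\,\cL u-t'\,\cL(wu).
\end{equation}
Define $Bu:=\widetilde L(u')-(\widetilde Lu)'$ and $Au:=-\widetilde Lu-B(wu)$. These are distributions supported in $[0,1]$. From \eqref{eq:laplace} and $\cL(u')=-t\,\cL u$,
\begin{equation}\label{eq:mult}
\cL(Bu)=t'\,\cL u,\qquad\cL(Au)=(\nu'/\nu)\,\cL u .
\end{equation}
By injectivity of $\cL$, both $A$ and $B$ commute with differentiation, and with every translation that keeps the support of $u$ inside $(0,1)$.

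Let $u$ be supported in $[x,y]\subset(0,1)$. The supports of $Au$ and $Bu$ remain in $[0,1]$ under every shift in $(-x,1-y)$, so they lie in $[x,y]$. As in part (i), $L$ is therefore local. By Lemma \ref{lem:peetre}, $\widetilde L=\sum_j\widetilde c_j\partial^j$ on an interval $J$. There $B=-\sum_j\widetilde c_j'\partial^j$, and $B\partial=\partial B$ gives $\widetilde c_j''=0$. Writing $\widetilde c_j(w)=\alpha_j+\gamma_jw$, we obtain
\[
B=-\sum_j\gamma_j\partial^j,\qquad A=\sum_j\big(j\gamma_j\partial^{j-1}-\alpha_j\partial^j\big)
\]
on $C_c^\infty(J)$. Inserting a nonzero $u\ge0$ into \eqref{eq:mult} shows that $t'$ and $\nu'/\nu$ are polynomials in $t$.

$(iii)$ Suppose that the regular set is nonmeager. Lemma \ref{lem:baire} at $w_0=0$ gives $\cD_+\subset\dom L$, and an interval $N=(0,\epsilon)$ with $\int_N(L\rho)^2/\rho<\infty$ for all $\rho\in\cD_+$. In particular $C_c^\infty(0,1)\subset\dom L$, which is all that the proof of (ii) used. So $t'$ and $\nu'/\nu$ are polynomials in $t$. By \eqref{eq:laplace}, $L=\sum_{j\le m}c_j\partial^j$ on all of $C_c^\infty(0,1)$, with real analytic coefficients.

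For $w_1\in N$, apply \eqref{eq:zero} to $\rho=(w-w_1)^2e^R\chi$, where $\chi\ge0$ is a cutoff in $C_c^\infty(0,1)$ equal to one near $w_1$. As before, $c_j(w_1)=0$ for $j\ge2$. By analyticity these coefficients vanish on $(0,1)$. Step 3 of the proof of Theorem \ref{th:main} now gives its statement (iv), and hence (v). \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:cov}.}
Under (ii), $T(h')=a\,\partial_wTh$ with $a=1/\partial_w\pi$. The function $q=-\partial_w(ap)/p$ solves \eqref{eq:dual}, because $\partial_w(x^T\beta)=0$. This gives (i).

Now assume (i). Fix an interior point $s=(w,x)$ and a smooth density $p_1$ supported in the unit ball. The density $\delta^{-d}p_1((\cdot-s)/\delta)$ has $\Omega\le C\delta^{-2}$. Given $h$, take $\beta=-\nabla_xTh(s)$, and add a constant to $h$ so that $Th(s)+x^T\beta=0$. Under this density,
\[
\theta(h)^2\le C\delta^{-2}\,\E\{(Th(S)+X^T\beta)^2\}\le C\{\partial_wTh(s)\}^2+o(1),
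\]
where $C$ depends on neither $h$ nor $s$. Letting $\delta\to0$ gives $|T(h')|\le C|\partial_wTh|$, which extends to the closed cube by continuity.

For $h_1=\arctan$, the function $a:=T(h_1')/\partial_wTh_1$ is therefore well defined, $C^1$ and nowhere zero. At each $s$, the kernel of $h\mapsto\partial_wTh(s)$ is contained in that of $h\mapsto T(h')(s)$. So $T(h')=a\,\partial_wTh$ for all $h$. The last paragraph of the proof of Theorem \ref{th:main}, applied for each $x$, gives (ii). \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:normal} and Proposition \ref{prop:boot}.}
For almost every $x$,
\[
r(w,x)=\E\{h_0(\pi(w,x)+V)|X=x\}+x^T\beta_0
\]
on the open set $\{w:p(w|x)>0\}$, since both sides are continuous in $w$. Differentiating gives $\partial r(S)=\partial\pi(S)\E\{h_0'(Z)|S\}$. Hence $\theta_0=\E\tau(S)$.

We treat the two estimators together. Let the weights $\xi_i$ either all equal one or satisfy Assumption \ref{as:weights}, and let $\widehat r,\widehat\pi$ be the corresponding fits. Probabilities refer to the joint law of the weights and the data. Off the support of $S$, define $a:=\varphi(\partial\pi)$ and $\tau:=a\,\partial r$, where $\varphi$ is smooth and $\varphi(x)=1/x$ for $|x|\ge c/2$. By Sobolev embedding, $a$ and $a\tau$ belong to $C^{d+1}([0,1]^d)$.

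Put $\delta_r:=\widehat r-r$ and $\delta_\pi:=\widehat\pi-\pi$. By Lemma \ref{lem:ridge}(i), $|\partial\widehat\pi(S_i)|\ge c/2$ for all $i$ with probability tending to one. On this event, at the sample points,
\[
\Big|\frac{\partial\widehat r}{\partial\widehat\pi}-\tau-a\,\partial\delta_r+a\tau\,\partial\delta_\pi\Big|\le C\{(\partial\delta_r)^2+(\partial\delta_\pi)^2\}.
\]
Parts (ii) and (iii) of the lemma give
\[
\E_n\{\xi(\partial\widehat r/\partial\widehat\pi-\theta_0)\}=\E_n\{\xi\psi\}+o_P(n^{-1/2}).
\]
We have $\E\psi=0$, and $\E\psi^2<\infty$ by Assumption \ref{as:design}(i) and (iv). Unit weights yield Theorem \ref{th:normal}.

With random weights, $\E_n\xi\to1$, so that
\[
\sqrt n(\widehat\theta_b-\widehat\theta)=\sqrt n\,\E_n\{(\xi-1)\psi\}+o_P(1).
\]
Given the data, the leading term converges in law to $\mathcal N(0,\E\psi^2)$ almost surely (van der Vaart and Wellner, 1996, Lemma 2.9.5). By Markov's inequality, the remainder is also negligible conditionally, in probability. Thus $\widehat c_{1-\alpha}$ converges in probability to the $1-\alpha$ quantile of $|\mathcal N(0,\E\psi^2)|$. Together with Theorem \ref{th:normal}, this proves Proposition \ref{prop:boot}. \hfill$\blacksquare$

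\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:baire}
Let Assumptions \ref{as:smooth} and \ref{as:just} hold, and let $\Omega$ be finite on a nonmeager subset of $\cC(w_0)$. Then $\cC(w_0)\subset\dom L$, and there is a neighborhood $N$ of $w_0$ in $[0,1]$ such that $\int_N(L\rho)^2/\rho<\infty$ for all $\rho\in\cC(w_0)$.
\end{lemma}

\begin{proof}
The sets $\{p\in\cC(w_0):\Omega(p)\le K\}$, $K\in\mathbb N$, are closed. So one of them has nonempty interior in $\cC(w_0)$. The functions vanishing near $w_0$ are dense in $\cC(w_0)$. Indeed, let $\chi$ be a cutoff with values in $[0,1]$ that equals one near zero. Then $\chi((\cdot-w_0)/\delta)\,p\to0$ with all derivatives as $\delta\to0$, because $p$ vanishes to infinite order at $w_0$.

The interior therefore contains some $p_0$ that vanishes on a neighborhood $N$ of $w_0$. Given $\rho\in\cC(w_0)$, it also contains $p_0+\epsilon\rho$ for small $\epsilon>0$. By \eqref{eq:OmegaL}, both functions are in $\dom L$, and $Lp_0=0$ a.e.\ on $N$. Hence $\rho\in\dom L$ and $\epsilon\int_N(L\rho)^2/\rho\le\Omega(p_0+\epsilon\rho)\le K$.
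\end{proof}

The next lemma is an $L^2$ version of the theorem of Peetre (1960).

\begin{lemma}\label{lem:peetre}
Let $L$ be local, and let $J$ be an open interval with closure in $(0,1)$. Then there are $m$ and $c_0,\dots,c_m\in L^2(J)$ such that \eqref{eq:diffop} holds for all $\rho\in C_c^\infty(0,1)$.
\end{lemma}

\begin{proof}
Let $J'\subset(0,1)$ be a compact interval whose interior contains the closure of $J$. By \eqref{eq:L}, $L$ has a closed graph on the Fr\'echet space of smooth functions supported in $J'$. The closed graph theorem gives $m$ such that $\|L\rho\|_{L^2}\le C\|\rho\|_{C^m}$ on this space.

By locality, the restriction of $L\rho$ to $J$ is well defined for every $\rho\in C^\infty(\R)$, after multiplying $\rho$ by a cutoff equal to one on $J$. Choose $c_0,\dots,c_m\in L^2(J)$ successively so that $L_1:=L-\sum_jc_j\partial^j$ annihilates $1,w,\dots,w^m$ on $J$.

Fix $\rho$, and divide $J$ into $O(1/\delta)$ intervals $Q$ of length $\delta$. Let $R_Q$ be $\rho$ minus its Taylor polynomial of degree $m$ at the center of $Q$. Let $\chi_Q$ be a rescaled cutoff that equals one on $Q$ and is supported in the concentric interval of length $2\delta$. Then $\|\chi_QR_Q\|_{C^m}\le C\delta$, and $L_1\rho=L_1(\chi_QR_Q)$ a.e.\ on $Q$. For small $\delta$, it follows that
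\[
\int_J(L_1\rho)^2\le\sum_QC\|\chi_QR_Q\|_{C^m}^2\le C\delta .
\]
Letting $\delta\to0$ gives $L_1\rho=0$ a.e.\ on $J$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let Assumptions \ref{as:design}(i) and \ref{as:rkhs}(i) hold, and let $\lambda=c_0/n$. Let the weights equal one or satisfy Assumption \ref{as:weights}. Let $\widehat f$ be the weighted ridge fit of a response $f_0(S)+e$, where $f_0\in\cK$, $\E\{e|S\}=0$ and $\E\{e^2|S\}$ is bounded. Then $\delta:=\widehat f-f_0$ satisfies:
\begin{enumerate}
\item $\max_i|\partial\delta(S_i)|=o_P(1)$;
\item $\E_n\{\xi(\partial\delta)^2\}=o_P(n^{-1/2})$;
\item $\E_n\{\xi\,b\,\partial\delta\}=\E_n\{\xi\,q_b\,e\}+o_P(n^{-1/2})$ for each $b\in C^{d+1}([0,1]^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f\in\cK$ vanishes on the support of $S$, then $\partial f(S)=0$ almost surely, because the sets $\{p(\cdot|x)>0\}$ are open. The fit $\widehat f$ is orthogonal to all such $f$. We may therefore replace $\cK$ by their orthogonal complement, and $f_0$ by its projection. Then $\cK\to L^2(P_S)$ is injective and has dense range.

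\emph{The resolvent.} Write $\langle f,g\rangle_n:=\E_n\{\xi fg\}$, with seminorm $\|\cdot\|_n$. Define operators on $\cK$ by
\[
\langle f,\widehat\Sigma g\rangle_\cK=\langle f,g\rangle_n,\qquad\langle f,\widehat Dg\rangle_\cK=\langle\partial f,\partial g\rangle_n,\qquad\widehat R:=\lambda(\widehat\Sigma+\lambda)^{-1}.
\]
Let $\epsilon_n(f):=\langle f,\widehat Rf\rangle_\cK^{1/2}\le\|f\|_\cK$. Since $\widehat R^2\preceq\widehat R$ and $\widehat R\widehat\Sigma\widehat R\preceq\lambda\widehat R$,
\begin{equation}\label{eq:R}
\|\widehat Rf\|_\cK\le\epsilon_n(f),\qquad\|\widehat Rf\|_n\le\sqrt\lambda\,\epsilon_n(f).
\end{equation}
By the law of large numbers, $\widehat\Sigma$ converges in norm to its injective population version $\Sigma$. For fixed $\eta>0$ and large $n$, we have $\widehat R\preceq\eta(\widehat\Sigma+\eta)^{-1}$. Also $\eta(\Sigma+\eta)^{-1}\to0$ strongly as $\eta\to0$. Hence $\epsilon_n(f)=o_P(1)$ for each $f\in\cK$.

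The embedding $H^{2d+3}\to H^{d+2}$ has singular values $O(j^{-(d+1)/d})$, as one sees by extension to a torus and Fourier series. The right singular vectors of $\cK\to H^{d+2}$ thus form an orthonormal basis $(g_j)$ of $\cK$ with $\sum_j\|g_j\|_{H^{d+2}}<\infty$. By dominated convergence of its expectation,
\[
\gamma_n:=\sum_j\epsilon_n(g_j)\,\|g_j\|_{H^{d+2}}=o_P(1).
\]

\emph{Integration by parts in the sample.} For $f\in H^{d+1}\subset C^1$, put $\Delta_n(f):=\E_n\{\xi(\partial f+\varsigma f)\}$. By Assumption \ref{as:design}(i), $\E\{\partial f+\varsigma f\}=0$ and $\E\varsigma^2<\infty$. So $\Delta_n$ is a mean of i.i.d.\ centered square-integrable elements of the Hilbert space $(H^{d+1})^*$, and $\|\Delta_n\|=O_P(n^{-1/2})$. For $f,g\in\cK$,
\[
\langle\partial f,\partial g\rangle_n=\Delta_n(f\,\partial g)-\langle f,\partial^2g+\varsigma\,\partial g\rangle_n .
\]
Apply this with $f=\widehat Rg_j$ and $g=g_j$. Since $H^{d+1}$ is an algebra and $H^{d+2}\subset C^2$, \eqref{eq:R} gives
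\begin{equation}\label{eq:trace}
\tr(\widehat R\widehat D)=\sum_j\langle\partial\widehat Rg_j,\partial g_j\rangle_n\le C\big(\|\Delta_n\|+\sqrt\lambda\,\big\|1+|\varsigma|\big\|_n\big)\gamma_n=o_P(n^{-1/2}).
\end{equation}

\emph{Parts (i) and (ii).} Let $\widehat Gy:=\lambda^{-1}\widehat R\,\E_n\{\xi\,y\,K(\cdot,S)\}$ denote the ridge fit of a response $y$. Then $\delta=-\widehat Rf_0+\widehat Ge$. Let $\mathcal F$ be generated by $(S_i,\xi_i)_{i\le n}$. Given $\mathcal F$, the element $\widehat Ge$ is centered. As the weights are bounded, its covariance operator is at most $C(n\lambda^2)^{-1}\widehat R\widehat\Sigma\widehat R\preceq C\widehat R$. Consequently,
\[
\E\{\|\widehat Ge\|_{H^{d+2}}|\mathcal F\}\le C\gamma_n,\qquad\E\{\|\partial\widehat Ge\|_n^2|\mathcal F\}\le C\tr(\widehat R\widehat D),
\]
where the first bound uses the expansion of $\widehat Ge$ in the basis $(g_j)$. For the bias,
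\[
\|\widehat Rf_0\|_{H^{d+2}}\le C\epsilon_n(f_0),\qquad\|\partial\widehat Rf_0\|_n^2\le\|f_0\|_\cK^2\tr(\widehat R\widehat D\widehat R)\le\|f_0\|_\cK^2\tr(\widehat R\widehat D).
\]
Thus $\|\delta\|_{H^{d+2}}=o_P(1)$, which gives (i). Part (ii) follows from \eqref{eq:trace}.

\emph{Part (iii).} By the definition of $\Delta_n$ and the symmetry of $\widehat G$ for $\langle\cdot,\cdot\rangle_n$,
\[
\langle b,\partial\delta\rangle_n-\langle q_b,e\rangle_n=\Delta_n(b\delta)-\langle q_b,\widehat Rf_0\rangle_n+\langle\widehat Gq_b-q_b,e\rangle_n .
\]
The first term is at most $C\|\Delta_n\|\,\|\delta\|_{H^{d+1}}=o_P(n^{-1/2})$ in absolute value. The second is at most $\|q_b\|_n\sqrt\lambda\,\epsilon_n(f_0)=o_P(n^{-1/2})$. Given $\mathcal F$, the third is centered with variance at most $Cn^{-1}\|\widehat Gq_b-q_b\|_n^2$. For each $f\in\cK$, the definition of the ridge fit gives
\[
\|\widehat Gq_b-q_b\|_n^2\le\|f-q_b\|_n^2+\lambda\|f\|_\cK^2=\E\{(f-q_b)^2\}+o_P(1).
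\]
Since $\cK$ is dense in $L^2(P_S)$, the left side is $o_P(1)$. This proves (iii).
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ai, C. and Chen, X. (2007). Estimation of possibly misspecified semiparametric conditional moment restriction models with different conditioning variables. \emph{Journal of Econometrics}, 141.
\item Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{Journal of Econometrics}, 170.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
\item Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. \emph{Econometric Theory}, 32.
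\item Chen, X., Pouzo, D. and Powell, J. L. (2019). Penalized sieve GEL for weighted average derivatives of nonparametric quantile IV regressions. \emph{Journal of Econometrics}, 213.
\item Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27.
\item Girard, L. and Lapenta, E. (2026). Average marginal effects in one-step partially linear instrumental regressions. arXiv:2604.11393.
\item Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
\item Haraux, A. (1989). S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 68.
\item Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49.
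\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78.
\item \emph{Local average causal effects with continuous treatment and instrument} (2026). Preprint, arXiv:2612.25527.
\item Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71.
\item Newey, W. K., Powell, J. L. and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica}, 67.
\item Peetre, J. (1960). Rectification \`a l'article ``Une caract\'erisation abstraite des op\'erateurs diff\'erentiels''. \emph{Mathematica Scandinavica}, 8.
\item Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. \emph{Journal of Econometrics}, 161.
\item Schennach, S., White, H. and Chalak, K. (2012). Local indirect least squares and average marginal effects in nonseparable structural systems. \emph{Journal of Econometrics}, 166.
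\item Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
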